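# Attracting Cycles of the Nonmonotone Inexact Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the monotone Inexact Newton method with backtracking, a limit point with invertible Jacobian is a root. The known theorem for the nonmonotone method with memory $N$ also requires all the undamped steps to be bounded. We show that it suffices to bound $N+1$ consecutive steps along a bounded subsequence of iterates, and that $N$ steps do not suffice. For every $N\ge1$, every decrease parameter and every fixed reduction factor, we construct a polynomial homeomorphism of the plane on which the method with exact steps is attracted, from an open set of starting points, to a cycle of $N+1$ non-roots. The Jacobian is invertible at $N$ of them. On the same system the monotone method finds the root from almost every starting point. Finally, we prove that for scalar polynomial homeomorphisms, with exact steps and a fixed reduction factor, failure is confined to a null set.

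**Keywords:** Nonlinear Systems, Inexact Newton Methods, Nonmonotone Backtracking, Attracting Cycles.

## 1 Introduction

Consider the system $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. We use the Euclidean norm, and we call $x$ *regular* if $F'(x)$ is invertible and *singular* otherwise.

Inexact Newton methods [4] solve the linearized system up to a residual tolerance. Eisenstat and Walker [5] globalized them by backtracking. Following Grippo, Lampariello and Lucidi [6], Bonettini [1] measures both the linear residual and the decrease against

$$R_k=\max_{0\le j\le\min(N,k)}\|F(x_{k-j})\|,$$

where the integer $N\ge0$ is the *memory*.

**Algorithm 1.1** [1, Algorithm 2.1] Fix $x_0$, $\beta,\eta_{max}\in(0,1)$ and $0<\theta_{min}<\theta_{max}<1$. For $k=0,1,\dots$

*Step 1.* Choose $\eta_k\in[0,\eta_{max}]$ and $s_k$ with
$$\|F(x_k)+F'(x_k)s_k\|\le\eta_kR_k.\tag{1}$$

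*Step 2.* Starting from $\alpha=1$, multiply $\alpha$ by factors in $[\theta_{min},\theta_{max}]$ until
$$\|F(x_k+\alpha s_k)\|\le(1-\alpha\beta(1-\eta_k))R_k.\tag{2}$$

*Step 3.* Call the final value $\alpha_k$ and set $x_{k+1}=x_k+\alpha_ks_k$.

A *run* is an infinite sequence generated in this way. Along a run $R_k$ is nonincreasing, and we denote its limit by $L$. The *exact method* is the case in which $s_k=-F'(x_k)^{-1}F(x_k)$, $\eta_k=0$, and every reduction factor equals a fixed $\theta\in(0,1)$. It breaks down only if an iterate is singular.

For $N=0$, a regular limit point of a run is a root, and the run converges to it [5]. For general $N$, Theorem 2.2 of [1] reaches this conclusion under two further assumptions. One is that $F$ is Lipschitz continuous or the initial level set is compact. The other is
$$\sup_k\|s_k\|<\infty.\tag{3}$$
Assumption (3) is restrictive, because Newton steps are typically unbounded near singular non-roots, and avoiding such points is one of the motivations for using memory. We ask whether it can be removed.

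We show that it cannot, even for polynomial homeomorphisms with a single singular point and no stationary point of $\|F\|^2$ other than the root. On our systems, memory turns convergence from almost every starting point into cycling from an open set.

Attracting cycles are classical for the undamped Newton iteration [10]. With a monotone line search, Powell [9] and Byrd, Marazzi and Nocedal [2] showed convergence to singular non-stationary points. Failures of monotone line searches in minimization are constructed in [7, 8], and recent convergence results for the rule of [6] in minimization are given in [11]. The device of letting one coordinate decay geometrically while another cycles is familiar from examples such as those in [8]. Here that coordinate also corrects the length of the backtracked step, which makes the cycle attract an open set. By [5], no example with monotone residual backtracking can have a regular non-root as a limit point. We know of no earlier one for Algorithm 1.1.

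In section 2 we weaken (3). In section 3 we construct the cycles, which show that the number of steps in the weakened assumption is optimal. Section 4 gives one explicit system that works for all $N\ge1$, and section 5 treats scalar equations. We shall use the following standard estimate.

**Lemma 1.1** Let $K$ be compact and $M,\lambda>0$. There is $\tau>0$, the same for all runs, such that $x_k\in K$, $\|s_k\|\le M$ and $R_k\ge\lambda$ imply $\alpha_k\ge\tau$.

*Proof.* Let $\omega$ be a modulus of continuity of $F'$ on the closed $M$-neighbourhood of $K$. By (1), for $\alpha\in(0,1]$,
$$\|F(x_k+\alpha s_k)\|\le(1-\alpha)\|F(x_k)\|+\alpha\eta_kR_k+\alpha M\omega(\alpha M).\tag{4}$$
Choose $\bar\alpha\in(0,1]$ with $M\omega(\bar\alpha M)\le(1-\beta)(1-\eta_{max})\lambda$. Then (2) holds for all $\alpha\le\bar\alpha$, so $\alpha_k\ge\theta_{min}\bar\alpha$. □

## 2 Convergence without a bound on all the steps

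We begin with the two cases $L>0$ and $L=0$. The second lemma is essentially Theorem 2.1 of [1].

**Lemma 2.1** If $L>0$, then $\min(\alpha_k,\dots,\alpha_{k+N})\to0$.

*Proof.* Applying (2) to the iterations $k,\dots,k+N$ gives
$$R_{k+N+1}\le\big(1-\beta(1-\eta_{max})\min(\alpha_k,\dots,\alpha_{k+N})\big)R_k,$$
and $R_{k+N+1}/R_k\to1$. □

**Lemma 2.2** If $L=0$ and $x_*$ is a regular limit point, then $F(x_*)=0$ and $x_k\to x_*$.

*Proof.* Continuity gives $F(x_*)=0$. For small $\delta>0$, the closed ball of radius $2\delta$ about $x_*$ contains no other root, and $\|F'(x)^{-1}\|\le C$ on it. For large $k$, no iterate lies in the shell $\delta\le\|x-x_*\|\le2\delta$, and an iterate in the ball has $\|s_k\|\le2CR_k<\delta$. Hence the run eventually stays within distance $\delta$ of $x_*$. □

**Theorem 2.1** Suppose that, for some indices $k_j\to\infty$, the iterates $x_{k_j}$ and the $N+1$ steps $s_{k_j},\dots,s_{k_j+N}$ are bounded. Then $F(x_k)\to0$, and if the run has a regular limit point, it converges to that point. The hypothesis holds in each of the following cases:

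(a) the run has a limit point and satisfies (3);

(b) the sequence $(x_k,\dots,x_{k+N})$ has a limit point whose $N+1$ components are all regular;

(c) the run has a limit point, and all its limit points are regular.

*Proof.* The iterates $x_{k_j},\dots,x_{k_j+N}$ lie in a fixed compact set. If $L>0$, Lemma 1.1 bounds the corresponding step lengths away from zero, contradicting Lemma 2.1. So $L=0$, and Lemma 2.2 applies.

Case (a) is immediate. Case (b) follows from $\|s_k\|\le2\|F'(x_k)^{-1}\|R_0$. In case (c), this inequality shows that the successors of a convergent subsequence are bounded. Passing to a further subsequence $N$ times gives (b). □

By (a), the Lipschitz and compactness assumptions of [1, Theorem 2.2] are unnecessary. For $N=0$, case (b) is the theorem of [5].

One regular limit point is enough if the acceptance test is slightly strengthened. The following safeguard is similar in spirit to that of Dai [3], who uses the nonmonotone test only for the first trial.

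**Theorem 2.2** Fix $\rho\in(\eta_{max},1)$ and require in Step 2, besides (2), that
$$\|F(x_k+\alpha s_k)\|\le\max(\|F(x_k)\|,\rho R_k).\tag{5}$$
Then Step 2 terminates whenever $R_k>0$. A regular limit point of a run is a root, and the run converges to it.

*Proof.* If $Q$ denotes the right side of (5), the right side of (4) is at most
$$Q-\alpha(\rho-\eta_{max})R_k+\alpha M\omega(\alpha M).$$
So Step 2 terminates, and Lemma 1.1 remains true.

Suppose that $L>0$ and that there is a regular limit point. Then $\alpha_k\ge\tau>0$ for infinitely many $k$. For these indices $\|F(x_{k+1})\|\le\sigma R_k$, where
$$\sigma=\max(\rho,\,1-\tau\beta(1-\eta_{max}))<1.$$
By (5) and induction, all later residuals obey the same bound. Thus $L\le\sigma L$, a contradiction. Lemma 2.2 completes the proof. □

Test (2) already implies (5) when $\alpha\beta(1-\eta_{max})\ge1-\rho$. For $\rho$ close to 1, the safeguard therefore affects only very strongly damped steps.

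## 3 Attracting cycles in the plane

Fix an integer $q\ge1$, parameters $\beta,\theta\in(0,1)$, and points $1=z_1>z_2>\dots>z_{q+1}=0$. Write $x=(u,v)$ and define
$$F(u,v)=\begin{pmatrix}f(u)+w+(u-2)w^2\\ w\end{pmatrix},\qquad w=g(u)v.\tag{6}$$
Here $f$ and $g$ are polynomials that satisfy the following conditions, with $\gamma=g'/g$.

**C1.** $g>0$ on $\mathbb R$, $f'(u)>0$ for $u\ne0$, $f'(0)=g'(0)=0$, and $f(0)<0<f(1)$.

**C2.** $f(z_i)=(z_i-z_{i+1})f'(z_i)$ for $i=1,\dots,q$, and $f''(1)=0$.

**C3.** $|f(z_i)|<(1-\beta)f(1)$ for $i=2,\dots,q+1$.

**C4.** $\displaystyle\prod_{i=1}^q(z_i-z_{i+1})\gamma(z_i)=\theta$ and $\displaystyle\frac{\gamma'(1)}{\gamma(1)}+\frac1{1-z_2}=\frac12$.

By C2, full Newton steps lead from $(1,0)$ to the origin. Near the origin the step is very long, and backtracking will cut it to a length close to 1. The first part of C4 multiplies $v$ by about $\theta$ in each round, so that two further reductions restore this length. The second part cancels the error in the length to first order.

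**Lemma 3.1** Polynomials satisfying C1–C4 exist.

*Proof.* Choose numbers $1=a_1>\dots>a_q>0>a_{q+1}$ with $|a_i|<1-\beta$ for $i\ge2$. We seek
$$f(u)=a_{q+1}+\int_0^ur^2P(r)\,dr,$$
where $P$ is a polynomial positive on $\mathbb R$. The conditions $f(z_i)=a_i$ and C2 prescribe positive values for the $q$ integrals $\int_{z_{i+1}}^{z_i}r^2P\,dr$ and for $P(z_1),\dots,P(z_q)$, and a real value for $P'(1)$. These quantities define a linear map $\mathcal L$, and the prescribed value lies in the open set $\mathcal O=(0,\infty)^{2q}\times\mathbb R$.

Every point of $\mathcal O$ is the image of a positive $C^1$ function on $[0,1]$. To obtain one, match the point data with a function whose integrals are too small, and add a bump inside each interval. Now approximate the square root of this function in $C^1[0,1]$ by polynomials $Q$, and take $Q^2+\delta$ with $\delta>0$ small. This shows that $\mathcal O$ lies in the closure of the convex set
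$$\{\mathcal LP:\ P\text{ is a polynomial positive on }\mathbb R\}.$$
A convex set in finite dimension contains the interior of its closure, so $P$ exists.

For $g$, choose positive values $\gamma(z_1),\dots,\gamma(z_q)$ and a value $\gamma'(1)$ that satisfy C4. Put $g=1+Q^2$, with $Q=1$ at all the nodes. The chosen values and the condition $g'(0)=0$ prescribe $Q'$ at the nodes and $Q''(1)$. Hermite interpolation provides $Q$. □

**Lemma 3.2** The map (6) is a homeomorphism of $\mathbb R^2$ whose only singular point is the origin. The only stationary point of $\|F\|^2$ is the root. At $x\neq0$, the Newton step $s$ satisfies
$$x+\alpha s=\big(u+\alpha d,\ v(1-\alpha-\alpha d\gamma(u))\big),\qquad d=\frac{(u-2)w^2-f(u)}{f'(u)+w^2}.\tag{7}$$

*Proof.* The map $(u,v)\mapsto(u,w)$ is a diffeomorphism. For fixed $w$, the first component of $F$ is an increasing bijection of $\mathbb R$ as a function of $u$. Thus $F$ is a continuous bijection of the plane, and hence a homeomorphism.

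We have $\det F'=g(u)(f'(u)+w^2)$, which vanishes only at the origin. There $F'(0)^tF(0)=(0,g(0)f(0))^t\neq0$.

Write $s=(d,e)$. The second Newton equation is $g'vd+ge=-w$, so $e=-v(1+d\gamma)$. The first becomes
$$(f'+w^2)d-(1+2(u-2)w)w=-f-w-(u-2)w^2,$$
which gives (7). □

We now define the sets that trap the iterates. Let $A=-f(0)/g(0)^2>0$. For a positive integer $m$ put $\varepsilon=\theta^m$ and
$$U_m=\left\{(u,v):\ v>0,\ \ |u-1|<\varepsilon^{2/3},\ \ |t-1|<\varepsilon^{3/4}\right\},\qquad t=\frac{A\varepsilon}{uv^2}.$$
This set is open and contains $(1,\sqrt{A\varepsilon})$. All $O$-estimates below are uniform on $U_m$ as $m\to\infty$. On $U_m$ we have $v=\sqrt{A\varepsilon}\,(1+O(\varepsilon^{2/3}))$, and therefore
$$\|F(x)\|=f(1)+\kappa\sqrt\varepsilon+O(\varepsilon^{2/3}),\qquad\kappa=g(1)\sqrt A>0.\tag{8}$$

**Lemma 3.3** Let $m$ be large and $x\in U_m$. For $i=1,\dots,q$, the point reached from $x$ by $i$ full Newton steps is $(z_{i+1}+O(\varepsilon),O(\sqrt\varepsilon))$. One further step, with $\alpha=\theta^{m+2}$, is well defined and ends in $U_{m+2}$.

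*Proof.* Put $\phi=\mathrm{id}-f/f'$. By C2, $\phi(z_i)=z_{i+1}$ and $\phi'(1)=0$. By (7), near $(z_i,0)$ with $i\le q$, a full step sends the first coordinate to $\phi(u)+O(v^2)$ and multiplies the second by $-d\gamma(u)$.

Since $(u-1)^2=O(\varepsilon)$, the first step gives the first coordinate $z_2+O(\varepsilon)$. It multiplies $v$ by
$$(u-z_2)\gamma(u)+O(\varepsilon)=(1-z_2)\gamma(1)\sqrt u\,(1+O(\varepsilon)).$$
The equality holds because, by C4, the functions $(u-z_2)\gamma(u)$ and $(1-z_2)\gamma(1)\sqrt u$ agree to first order at $u=1$.

For $2\le i\le q$, step $i$ leads from $z_i+O(\varepsilon)$ to $z_{i+1}+O(\varepsilon)$. It multiplies the second coordinate by $(z_i-z_{i+1})\gamma(z_i)+O(\varepsilon)$. By C4, the point $\hat x=(\hat u,\hat v)$ reached after $q$ steps satisfies
$$\hat u=O(\varepsilon),\qquad\hat v=\theta\sqrt u\,v\,(1+O(\varepsilon))>0.$$
With $\varepsilon'=\theta^2\varepsilon$, this gives $\hat v^2=(A\varepsilon'/t)(1+O(\varepsilon))$.

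Since $f'\ge0$ and $f'(0)=0$, we have $f'(\hat u)=O(\varepsilon^2)$. The value of $d$ at $\hat x$ is therefore
$$\hat d=\frac A{\hat v^2}(1+O(\varepsilon))=\frac t{\varepsilon'}(1+O(\varepsilon)).\tag{9}$$
Moreover $\gamma(\hat u)=O(\varepsilon)$. By (7), the step with $\alpha=\varepsilon'$ ends at a point $(u^+,v^+)$ with
$$u^+=t+O(\varepsilon),\qquad v^+=\hat v(1+O(\varepsilon))>0,\qquad t^+:=\frac{A\varepsilon'}{u^+(v^+)^2}=1+O(\varepsilon).$$
For large $m$ we obtain $|u^+-1|\le\varepsilon^{3/4}+O(\varepsilon)<(\varepsilon')^{2/3}$ and $|t^+-1|<(\varepsilon')^{3/4}$. □

It remains to show that backtracking selects precisely these steps.

**Theorem 3.1** Let $q\ge1$ and $\beta,\theta\in(0,1)$. Apply the exact method with these parameters to the polynomial homeomorphism (6), where C1–C4 hold.

(i) For $N=0$, the method converges to the root unless some iterate equals the origin. The exceptional starting points form a null set.

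(ii) There is a nonempty open set $U$ such that, for every $N\ge q$ and every $x_0\in U$, the method never breaks down and
$$\lim_{j\to\infty}x_{j(q+1)+i}=(z_{i+1},0),\qquad i=0,\dots,q.$$
The first $q$ of these limit points are regular. None of the $q+1$ is a root or a stationary point of $\|F\|^2$.

*Proof.* (i) The level sets of $\|F\|$ are compact, so every run is bounded. By Theorem 2.1(b), a run converges either to the root or to the origin. Suppose that it converges to the origin. Then $d\to+\infty$ in (7).

Let $r\in(0,1)$ be the zero of $f$. For large $k$, some power $\alpha$ of $\theta$ satisfies $\alpha d\in(\theta r,r]$. This $\alpha$ tends to zero, and the corresponding trial point is $(\alpha d,0)+o(1)$. Its residual is at most $|f(\theta r)|+o(1)$, whereas $R_k\to|f(0)|>|f(\theta r)|$. So this trial passes (2), and the accepted step has length greater than $\theta r$. This contradicts convergence.

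For each $\alpha=\theta^j$, the map (7) is real analytic on $\mathbb R^2\setminus\{0\}$. On the axis $v=0$ its Jacobian determinant is
$$\Big(1-\alpha+\alpha\frac{ff''}{f'^2}\Big)\Big(1-\alpha+\alpha\frac{f\gamma}{f'}\Big).$$
For $\alpha<1$ this is nonzero at $u=r$. For $\alpha=1$ it is not identically zero, because neither $f''$ nor $\gamma$ is. So each map is a local diffeomorphism off a null set, and preimages of null sets are null. The exceptional starting points lie in a countable union of iterated preimages of the origin.

(ii) Put $\underline u=(1+1/\theta)/2>1$, and choose $\overline u>\max(3,\underline u)$ with $f(\overline u)\ge f(\underline u)+1$. Let $U=U_{m_0}$ with $m_0$ large. By (8), $R_0<f(\underline u)$.

Suppose that $x_k\in U_m$ with $m\ge m_0$. Since $N\ge q$,
$$f(1)<\|F(x_k)\|\le R_{k+i}\le R_0<f(\underline u),\qquad i=0,\dots,q.\tag{10}$$
By Lemma 3.3, the next $q$ full steps have residuals $|f(z_{i+1})|+o(1)$, $i=1,\dots,q$. By C3 and (10) they are accepted, so $x_{k+q}=\hat x$.

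Consider a trial from $\hat x$ with $\alpha\ge\theta^{m+1}$, and let $u,w$ refer to the trial point. By (9), $u\ge1/\theta+o(1)>\underline u$.

- If $u\le\overline u$, then $\alpha\hat d=O(1)$ and $\alpha=O(\varepsilon)$. By (7), $0<w=O(\sqrt\varepsilon)$, and hence $w+(u-2)w^2>0$.
- If $u>\overline u$, then $w+(u-2)w^2\ge w+w^2\ge-1/4$.

In both cases the first component of $F$ is at least $f(\underline u)>R_0$, and the trial is rejected.

The trial with $\alpha=\theta^{m+2}$ lies in $U_{m+2}$. By (8), its residual is
$$f(1)+\theta\kappa\sqrt\varepsilon+O(\varepsilon^{2/3}).$$
By (8) and (10), the right side of (2) is at least
$$(1-\beta\theta^2\varepsilon)\|F(x_k)\|=f(1)+\kappa\sqrt\varepsilon+O(\varepsilon^{2/3}).$$
Since $\theta<1$, this trial is accepted. None of the requirements on $m_0$ depends on $N$.

By induction $x_{j(q+1)}\in U_{m_0+2j}$ for all $j$. Lemmas 3.2 and 3.3 give the remaining assertions. □

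Taking $q=N$ gives the following.

**Corollary 3.1** For every $N\ge1$, Theorem 2.1 becomes false if its $N+1$ steps, or the $N+1$ regular components in (b), are replaced by $N$. Assumption (3) cannot be removed from Theorem 2.2 of [1], or replaced there by a bound on the accepted steps $\alpha_ks_k$. The same holds for Theorem 2.3 of [1], which asserts the convergence of $\|F(x_k)\|$.

The cycle also occurs when the reduction factor is chosen by safeguarded quadratic interpolation. With $\psi(\alpha)=\|F(x_k+\alpha s_k)\|^2$, this rule takes the point of $[\theta_{min},\theta_{max}]$ nearest to
$$\frac{\alpha\psi(0)}{\psi(\alpha)-\psi(0)+2\alpha\psi(0)}.$$
Construct $F$ with $\theta=\theta_{min}$. At a rejected trial with first coordinate $u$, the proof above gives $\alpha=O(\varepsilon u)$ and $\psi(\alpha)-\psi(0)\ge cu$ for a constant $c>0$. The quotient is $O(\varepsilon)$, so for large $m_0$ the rule always returns $\theta_{min}$, and (ii) holds unchanged.

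## 4 An explicit example

Let $q=1$, $\theta=1/2$ and $0<\beta<5/16$. This includes the values $\theta=0.5$, $\beta=10^{-4}$ used in [1]. In (6) take
$$f(u)=114u^5-293u^4+206u^3-11,\qquad g(u)=(u-1)^4+4u+4.\tag{11}$$
Then $f'(u)=2u^2(285u^2-586u+309)$, and the quadratic factor is positive because $293^2<285\cdot309$. Moreover
$$f(0)=-11,\qquad f(1/2)=0,\qquad f(1)=f'(1)=16,\qquad f''(1)=0.$$
The polynomial $g$ is convex, with $g'(0)=0$ and $g(0)=5$. Finally $\gamma(1)=1/2$ and $\gamma'(1)=-1/4$. Thus C1–C4 hold.

By Theorem 3.1, the monotone method finds the root $(1/2,0)$ from almost every starting point. For **every** $N\ge1$, all runs from one fixed open set tend to the cycle $\{(1,0),(0,0)\}$, although
$$F(1,0)=\begin{pmatrix}16\\0\end{pmatrix},\qquad F'(1,0)=\begin{pmatrix}16&8\\0&8\end{pmatrix}.$$

The first round can be computed exactly. Let $m$ be large, $a=2^{-m-2}$, $b=\sqrt{11a}/5$ and $x_0=(1,2b)\in U_m$. Both methods move to $x_1=(0,b)$, where $d=1/a-2$. Then they separate.

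| Memory | $\alpha_1$ | $x_2$ | Limit of $\Vert F(x_2)\Vert$ as $m\to\infty$ |
|---|---|---|---|
| $N\ge1$ | $a$ | $(1-2a,\ (1-a)b)$ | 16 |
| $N=0$ | $a/2$ | $(1/2-a,\ (1-a/2)b)$ | 0 |

The nonmonotone rule stops one halving before a trial point close to the root, and it does so in every later round.

An iterative inner solver can produce the same cycle. Interchange the two components of $F$, which changes neither the norms nor the Newton steps. Compute $s_k$ by GMRES, started at zero and stopped by (1), with $\eta_{max}\le2/5$. At both points of the cycle, $F$ is parallel to $(0,1)$ and $F'F$ is parallel to $(1,1)$. One inner iteration therefore leaves a residual of at least $11/\sqrt2-o(1)$, which exceeds $\frac25R_k$. The second inner iteration gives the exact step. The outcome of Step 2 is unchanged, since the accepted trials pass (2) with $\eta_k=0$ and the rejected ones have residuals above $R_0$.

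## 5 The scalar case

We now show that two is the smallest dimension in which a polynomial homeomorphism can behave as in Theorem 3.1.

**Theorem 5.1** Let $f$ be a nonconstant real polynomial such that every local minimizer of $|f|$ is a root. This holds, in particular, if $f$ is monotone. For all $N\ge0$ and $\beta,\theta\in(0,1)$, the exact method converges to a root from almost every $x_0\in\mathbb R$.

*Proof.* We may assume that $f$ has degree $D\ge2$. Put $\nu=f/f'$ and $T_m(x)=x-\theta^m\nu(x)$. Each $T_m$ is a nonconstant rational function of degree at most $D$, so only countably many starting points lead to breakdown. If $L=0$, the run converges to a root, because there are finitely many roots and $\nu$ tends to zero at each.

Fix $0<\lambda<\Lambda$ and call a run *bad* if $\lambda\le L\le R_0\le\Lambda$. It suffices to show that the starting points of bad runs form a null set. These runs lie in the compact set $\Omega=\{|f|\le\Lambda\}$. If $\alpha_k=\theta^m$, we call $m$ the *exponent* of step $k$.

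*Step 1: large exponents.* By Lemma 1.1, $|\nu(x_k)|\to\infty$ as the exponent $m$ of step $k$ tends to infinity, uniformly over bad runs. So $x_k$ is then close to one of the finitely many real poles $p$ of $\nu$.

Such a point is not a root, and hence not a local minimizer of $|f|$. Thus $|f|$ is strictly monotone near $p$ or has a strict local maximum there. Fix a small $r>0$. In both cases, if $x_k$ is close enough to $p$, a move of length in $(\theta r,r]$ in the Newton direction lowers $|f|$ by a fixed positive amount. The corresponding $\alpha$ tends to zero, so this trial passes (2). Therefore $\theta^m|\nu(x_k)|\ge\theta r$.

The pole has order $j<D$, and $\nu'/\nu\sim-j/(x-p)$ near it. Hence there are constants $c,C>0$ such that, for all large $m$,
$$|x_k-p|\le C\theta^{m/D},\qquad|T_m'(x_k)|\ge\frac c{|x_k-p|}.\tag{12}$$

*Step 2: expansion.* Put $\sigma=1/(2D^{N+1})$. We claim that for every integer $a\ge0$ there is an integer $b(a)>a$ with the following property. Suppose that, in a bad run, at most $N$ steps with exponents at most $a$ (possibly none) are followed by a step with exponent $m>b(a)$. Then the composition of these steps has derivative of modulus at least $\theta^{-\sigma m}$ at its initial point.

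Indeed, there are finitely many possibilities for the composition $S$ of the steps before the last. Each is a nonconstant rational function, and the zeros of $S-p$ have order at most $D^N$. By compactness,
$$|S'(x)|\ge c_a|S(x)-p|^{1-1/D^N}$$
whenever $x\in\Omega$ and $|S(x)-p|$ is small enough. Combining this with (12) gives $|(T_m\circ S)'(x)|\ge c_a'\theta^{-2\sigma m}$, which proves the claim.

*Step 3: blocks.* Define $a_0=0$ and $a_{i+1}=b(a_i)$, and let $B\ge a_{N+1}$. A *block* consists of at most $N+1$ consecutive steps of a bad run, the last of which has exponent greater than $B$.

The exponents of a block miss at least one of the $N+1$ intervals $(a_i,a_{i+1}]$, $0\le i\le N$. For such an $i$, cut the block after each exponent greater than $a_{i+1}$. Step 2 applies to every piece. So the composition $\Theta$ of the whole block satisfies
$$|\Theta'|\ge\theta^{-\sigma\bar m}\tag{13}$$
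at its initial point, where $\bar m>B$ is the largest exponent in the block.

*Step 4: measure.* Let $E\subset\Omega$ be the set of iterates of bad runs from which the rest of the run splits into blocks. By Lemma 2.1, every bad run meets $E$. Each point of $E$ is mapped into $E$ by a block satisfying (13).

There are at most $(N+1)(\bar m+1)^{N+1}$ exponent sequences with maximum $\bar m$, and each $\Theta$ is at most $D^{N+1}$-to-one. Apply the change of variables formula to a Borel set that contains $E$ and has the same outer measure. For the outer measure $|E|$ we obtain
$$|E|\le|E|\,(N+1)D^{N+1}\sum_{\bar m>B}(\bar m+1)^{N+1}\theta^{\sigma\bar m}.$$
Choose $B$ so large that the factor multiplying $|E|$ is less than 1. Since $|E|$ is finite, $|E|=0$. The starting points of bad runs lie in countably many preimages of $E$ under nonconstant rational functions, so they form a null set. □

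The exceptional set can still contain runs with a regular non-root as a limit point. Take the quintic $f$ in (11), with $\theta=1/2$, $\beta<5/16$ and $N\ge1$. Since $f'''(1)\ne0$, we have $T_0(1+\xi)\sim c\xi^2$ with $c\neq0$. Hence, for a constant $C>0$,
$$\Theta_m(\xi):=T_m(T_0(1+\xi))-1=C2^{-m}\xi^{-4}(1+O(\xi))-1+O(\xi^2).$$
Put $\xi_m=(C2^{-m})^{1/4}$ and $J_m=[\xi_m/2,2\xi_m]$. For large $m$, the values of $\Theta_m$ at the endpoints of $J_m$ are close to $15$ and $-15/16$. Thus $\Theta_m(J_m)\supset J_{m+12}$.

By nested compactness, some $\xi\in J_m$ has successive images in $J_{m+12},J_{m+24},\dots$ under $\Theta_m,\Theta_{m+12},\dots$. The exact method started at $1+\xi$ follows this orbit. The full steps are accepted by C3. The returning steps are accepted because they at least halve $\xi$, while $\alpha=O(\xi^4)$. All longer trials end beyond $3/2$ and are rejected. So $1$ is a limit point, and (3) cannot be dropped even for $n=1$.

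## 6 Conclusions

With memory $N$, the theorem of Eisenstat and Walker holds with $N+1$ consecutive regular limit points in place of one, and this number is optimal. With only $N$ of them, the method can cycle from an open set, on a polynomial homeomorphism that the monotone method solves from almost every starting point. For the exact method, no such homeomorphism exists in dimension one. The additional test (5) restores the original theorem for every $N$.

Our examples are stable with respect to the starting point. They rely on the equalities in C1, C2 and C4, and we do not claim stability under arbitrary perturbations of $F$. The number of reductions grows by two in each round, so a code that caps this number would stop with a failure message. Whether such cycles can attract a set of positive measure for an open set of maps remains open.
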